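# Pathwidth and the Budget for Self-Sustaining Innovation Adoption on Multilayer Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the per-step budget that a temporary intervention needs in order to leave an innovation permanently adopted, in the multilayer adoption-opinion model of Alutto, Xu, Dabbene, Ishii and Ravazzi. Suppose that all opinions respond to observed adoption, and that an adoption-diffused equilibrium satisfies an explicit damping inequality. We show that its adoption level can be secured forever, from any nonzero seed, by a retention campaign that moves across the network and then stops. For bounded degrees and a fixed range of parameters and targets, the budget is at most a constant times the *pathwidth* of the network.

We also prove a matching worst-case converse. For each degree bound there is one set of rates such that, on every strongly connected graph obeying the bound, any campaign with a budget below a constant times the pathwidth ends in extinction. This holds for any combination of opinion shaping, incentives and retention, provided that physical mixing between communities is exponentially weak. For small mixing independent of the network size, it holds on undirected graphs with treewidth in place of pathwidth. With these rates, a square grid of $n$ communities needs a budget $\Theta(\sqrt n)$ under dynamic allocation and $\Theta(n)$ under constant allocation.

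## I. Introduction

Many innovations support themselves once they are widespread and fail when they are rare, because visible adoption improves opinions and better opinions raise adoption. A policymaker then wants to know how much must be spent at each time, and where, before support can be withdrawn.

Alutto et al. [1] describe this feedback by coupling a susceptible-adopter-dissatisfied model with Friedkin–Johnsen opinion dynamics [2] on two network layers; see also [3], [4]. They consider three levers under a per-step budget. Their Model Predictive Control (MPC) scheme tracks an equilibrium maintained by a permanent policy, and its convergence is conditional on initial feasibility. They do not determine which budgets make a target reachable, and they leave the role of network structure for future work.

The closest results concern the stochastic SIS epidemic. Drakopoulos, Ozdaglar and Tsitsiklis [5] show that a curing budget of the order of the cutwidth, plus a logarithmic term, gives fast extinction. Their converse [6] covers bounded-degree graphs whose cutwidth is linear in the number of nodes. Montanari and Saberi [7] relate the time an innovation takes to spread in an uncontrolled coordination game to a tilted cutwidth. Timed seeding in threshold models is studied in [8].

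These models have binary node states. In the model of [1], states and spending are continuous, a community can be supported partly or intermittently, and opinions carry information over many links. The dissatisfied compartment can also make the dynamics non-monotone.

This paper makes three contributions. First, we identify adoption levels that sustain themselves through a local invariance property (Section III). Second, we show that any such level can be secured with a budget controlled by the directed pathwidth of the union of the layers. When the damping inequality holds at all levels, this budget achieves as much as an unlimited one. The result also yields an MPC scheme whose initial feasibility is proved (Section IV). Third, we construct rates and weights for which the pathwidth bound is tight on every strongly connected graph of bounded out-degree, whatever the order of its pathwidth (Section V).

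The combinatorial tools come from graph searching. The campaign follows a node-search strategy [9], much as the policy of [5] follows a cutwidth ordering. The converse uses the uncrossing argument of Bienstock and Seymour [10], a counting argument like that of Bernshteyn and Lee [11], and a theorem of Dvořák and Norin [12]. Invariant cones are standard in monotone systems theory [13]. What is new is the reduction, in both directions, between graph searching and the controlled nonlinear dynamics.

*Notation:* Vector inequalities and limits are entrywise. The all-1 and all-0 vectors are $\mathbf 1$ and $\mathbf 0$. We write $y_+=\max\{y,0\}$, $x_{\max}=\max_i x_i$ and $x_{\min}=\min_i x_i$.

## II. Model Description

### A. Controlled adoption-opinion model

There are $n\ge2$ communities, indexed by $\mathcal V=\{1,\dots,n\}$. Community $i$ has fractions $s_i,a_i,d_i$ of susceptible, adopting and dissatisfied individuals, which sum to one. It also has an opinion $x_i\in[0,1]$. The physical and social layers have nonnegative weight matrices $W$ and $\tilde W$. With all three levers of [1] present, the dynamics are

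$$
\begin{aligned}
s_i(t+1)&=(1-f_i(t)-h_i(t))\,s_i(t)+g_i(t)d_i(t),\\
a_i(t+1)&=a_i(t)+f_i(t)s_i(t)-\delta_i(1-u^d_i(t))a_i(t),\\
d_i(t+1)&=(1-g_i(t))d_i(t)+h_i(t)s_i(t)+\delta_i(1-u^d_i(t))a_i(t),\\
x(t+1)&=(I-\Lambda-\Xi)(x(0)+u^o(t))+\Lambda\tilde Wx(t)+\Xi Wa(t),
\end{aligned}\tag{1}
$$

where

$$
f_i(t)=\beta_i(1+u_i^a(t))\,x_i(t)(Wa(t))_i,\qquad g_i(t)=\gamma_ix_i(t),\qquad h_i(t)=\theta_i(1-x_i(t)).
$$

Here $\beta_i,\gamma_i,\theta_i,\delta_i>0$, $\Lambda=\mathrm{diag}(\lambda)$, $\Xi=\mathrm{diag}(\xi)$ and $\alpha_i:=1-\lambda_i-\xi_i\ge0$. The vector $x(0)$ of predispositions is regarded as a parameter. The levers are:

- opinion shaping, $0\le u^o_i\le1-x_i(0)$;
- incentives, $0\le u_i^a\le(1-\theta_i-\beta_i)/\beta_i$;
- retention, or dissatisfaction reduction, $0\le u_i^d\le1$.

The following assumption is in force throughout.

**Assumption 1.**

(i) $W$ and $\tilde W$ are row-stochastic, $W$ is irreducible, and all $\lambda_i>0$. From every node, a path in the social layer leads to some $j$ with $\alpha_jx_j(0)>0$.

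(ii) $\gamma_i+\theta_i<1$ and $\beta_i+\theta_i<1$ for all $i$.

(iii) $\xi_i>0$ and $\delta_i<1$ for all $i$.

Conditions (i) and (ii) are those of [1]. They keep the state in its domain and ensure that

$$x^*:=(I-\Lambda\tilde W)^{-1}(I-\Lambda-\Xi)x(0)$$

is strictly positive [1, Cor. 1]. Under any control, $\liminf_t x(t)\ge x^*$. Condition (iii) says that every opinion responds to adoption and that adopters do not all leave in one step.

### B. Campaigns and pathwidth

**Definition 1.** A *campaign* is an admissible sequence $u(t)=(u^o(t),u^a(t),u^d(t))$ that vanishes for all large $t$. Its *budget* is

$$C=\max_t\mathbf 1^\top\big(u^o(t)+u^a(t)+u^d(t)\big).$$

It *ends in extinction* if $a(t)\to\mathbf 0$.

Since (1) is deterministic, this covers every feedback or predictive policy that is eventually switched off.

We say that $i$ *listens to* $j\ne i$ if $W_{ij}+\tilde W_{ij}>0$. These pairs $(i,j)$ are the edges of the *influence graph* $\mathcal G$. Let $B_r(i)$ be the set of nodes reachable from $i$ in at most $r$ steps, including $i$, and let $b_r=\max_i|B_r(i)|$. If all out-degrees are at most $D$, then $b_r\le1+D+\dots+D^r$. In-degrees need not be bounded.

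For $S\subseteq\mathcal V$, let $\partial S$ be the set of nodes of $S$ that listen to some node outside $S$.

**Definition 2.** The *pathwidth* of $\mathcal G$ is

$$\mathrm{pw}(\mathcal G)=\min_{(v_1,\dots,v_n)}\ \max_k|\partial\{v_1,\dots,v_k\}|,$$

where the minimum is over all orderings of $\mathcal V$.

This is the vertex separation number, which equals the usual pathwidth for undirected graphs [14] and the directed pathwidth in general [15]. For undirected graphs it is $O(\log n)$ on trees and $O(\sqrt n)$ on planar graphs. It lies between the treewidth $\mathrm{tw}(\mathcal G)$ and $O(\mathrm{tw}(\mathcal G)\log n)$ [16].

## III. Self-Sustaining Adoption Levels

### A. Equilibria and floors

If adoption is held at $a\in[0,1]^n$ and no control is applied, opinions settle at

$$X(a)=x^*+(I-\Lambda\tilde W)^{-1}\Xi Wa.$$

The corresponding *frozen rates* are

$$\bar f_i=\beta_iX_i(a)(Wa)_i,\qquad \bar g_i=\gamma_iX_i(a),\qquad \bar h_i=\theta_i(1-X_i(a)).$$

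Solving the balance equations shows that the uncontrolled equilibria correspond to the fixed points of

$$F_i(a)=\frac{\bar f_i\bar g_i}{\bar f_i\bar g_i+\delta_i(\bar f_i+\bar g_i+\bar h_i)}.\tag{2}$$

The map $F$ is order-preserving on $[0,1]^n$. By Tarski's theorem it has a greatest fixed point $a^\dagger$, and $a\le F(a)$ implies $a\le a^\dagger$. A nonzero fixed point is an *adoption-diffused equilibrium* (ADE). It lies in $(0,1)^n$ because $W$ is irreducible.

We call $a\in(0,1]^n$ *damped* if its frozen rates satisfy

$$\delta_i\le\bar h_i+\big(\sqrt{\bar g_i}-\sqrt{\bar f_i}\big)_+^2\quad\text{for all }i.\tag{3}$$

To include levels that are not damped, put

$$\hat h_i=\max\Big\{\bar h_i,\ \delta_i-\big(\sqrt{\bar g_i}-\sqrt{\bar f_i}\big)_+^2\Big\}.$$

**Definition 3.** A vector $\underline a\in(0,1)^n$ is a *floor* if its frozen rates satisfy, for all $i$,

$$\underline a_i\le\hat a_i:=\frac{\bar f_i\bar g_i}{\bar f_i\bar g_i+\delta_i(\bar f_i+\bar g_i+\hat h_i)},\tag{4}$$

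$$\delta_i+\max\Big\{\bar f_i,\sqrt{\bar f_i\bar g_i}\Big\}\le1.\tag{5}$$

Condition (3) implies (5). If $\bar g_i\le\bar f_i$, then $\delta_i+\bar f_i\le\bar h_i+\bar f_i<1$. Otherwise,

$$\delta_i+\sqrt{\bar f_i\bar g_i}\le\bar h_i+\bar g_i+\bar f_i-\sqrt{\bar f_i\bar g_i}\le \bar h_i+\bar g_i<1.$$

Hence every damped $a$ with $a\le F(a)$ is a floor. In particular, **every damped ADE is a floor**.

**Remark 1.** All levels are damped if each community satisfies either $\delta_i\le\theta_i(1-X_i(\mathbf 1))$ or $\sqrt{\beta_i}+\sqrt{\delta_i}\le\sqrt{\gamma_ix_i^*}$. This describes durable goods, for which the attitudes of non-adopters change faster than purchases and abandonments occur. It does not require weak opinion feedback or a small ratio $\beta_i/\delta_i$.

### B. Local invariance

Fix a reference level $\underline a\in(0,1]^n$ satisfying (5). Let $(\hat s_i,\hat a_i,\hat d_i)$ be the positive probability vector with

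$$\bar f_i\hat s_i=\delta_i\hat a_i,\qquad \bar g_i\hat d_i=(\bar f_i+\hat h_i)\hat s_i.$$

Its middle entry is the number $\hat a_i$ in (4). Set $\kappa_i=\big(\sqrt{\bar g_i/\bar f_i}-1\big)_+$ and

$$e_i(t)=\begin{pmatrix}a_i(t)-\hat a_i\\ \kappa_i(a_i(t)-\hat a_i)-(d_i(t)-\hat d_i)\end{pmatrix}.$$

**Lemma 1.** There is a constant nonnegative matrix $E_i$ such that, under any control,

$$e_i(t+1)=E_ie_i(t)+\psi_1\binom{1}{\kappa_i}+\psi_2\binom01+\psi_3\binom{1}{1+\kappa_i},\tag{6}$$

where

$$
\begin{aligned}
\psi_1&=(f_i(t)-\bar f_i)s_i(t),\\
\psi_2&=(g_i(t)-\bar g_i)d_i(t)+(\hat h_i-h_i(t))s_i(t),\\
\psi_3&=\delta_iu_i^d(t)a_i(t).
\end{aligned}
$$

If $\underline a$ is damped, then $E_i$ has spectral radius less than one.

*Proof.* Drop the index $i$. With $\tilde a=a-\hat a$ and $\tilde d=d-\hat d$, system (1) gives

$$
\begin{aligned}
\tilde a(t+1)&=(1-\delta-\bar f)\tilde a-\bar f\tilde d+\psi_1+\psi_3,\\
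\tilde d(t+1)&=(\delta-\hat h)\tilde a+(1-\bar g-\hat h)\tilde d-\psi_2-\psi_3.
\end{aligned}
$$

Since $(\sqrt{\bar g}-\sqrt{\bar f})_+^2=\kappa\bar g/(1+\kappa)-\kappa\bar f$, this is (6) with

$$
E=\begin{pmatrix}1-\delta-(1+\kappa)\bar f&\bar f\\ (1+\kappa)\big(\hat h-\delta+(\sqrt{\bar g}-\sqrt{\bar f})_+^2\big)&1+\kappa\bar f-\bar g-\hat h\end{pmatrix}.
$$

We have $E_{11}\ge0$ by (5), and $E_{21}\ge0$ by the definition of $\hat h$. If $\hat h=\bar h$, then $E_{22}>0$ because $\bar g+\bar h<1$. Otherwise $E_{22}=1-\delta-\bar g/(1+\kappa)\ge E_{11}$, because $\bar g\le(1+\kappa)^2\bar f$.

In the damped case, consider the three-state Markov chain with transition probabilities $\bar f,\bar g,\bar h,\delta$ as in (1). It is irreducible and aperiodic, and $E$ represents its action on vectors with zero sum. The spectral radius of $E$ is therefore less than one. ∎

For a floor $\underline a$, define

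$$\Omega_i=\{(a_i,d_i,x_i):\ e_i\ge\mathbf 0,\ x_i\ge X_i(\underline a)\},\qquad\Omega=\prod_i\Omega_i.$$

We call community $i$ *secured* when its state lies in $\Omega_i$. A secured community has $a_i\ge\hat a_i\ge\underline a_i$.

**Proposition 1.** If $i$ and all nodes it listens to are secured at time $t$, then $i$ is secured at time $t+1$, under any control. In particular, $\Omega$ is forward invariant.

*Proof.* The hypothesis gives $f_i(t)\ge\bar f_i$, $g_i(t)\ge\bar g_i$ and $h_i(t)\le\hat h_i$. Every term on the right of (6) is then nonnegative. Moreover,

$$x_i(t+1)\ge\alpha_ix_i(0)+\lambda_i(\tilde WX(\underline a))_i+\xi_i(W\underline a)_i=X_i(\underline a).\qquad∎$$

The next lemma shows that full retention eventually fills a community, however small the seed.

**Lemma 2.** Suppose that $u^a(t)=\mathbf 0$ for all large $t$.

(i) There is $c_1>0$ such that $a_{\min}(t+n)\ge c_1^na_{\max}(t)$ for all large $t$.

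(ii) If $a(0)\ne\mathbf 0$ and $u^d_j(t)=1$ for all large $t$, then $a_j(t)\to1$.

*Proof.* (i) For large $t$ we have $x(t)\ge x^*/2$. The first equation of (1) then gives

$$s_i(t)\ge c_0(1-a_i(t-1)),\qquad c_0=\min_i\min\{1-\beta_i-\theta_i,\ \gamma_ix_i^*/2\}.$$

Also $a_i(t+1)\ge(1-\delta_i)a_i(t)$ at all times. Hence

$$a_i(t+1)\ge(1-\delta_i)^2a_i(t-1)+\tfrac12c_0\beta_ix_i^*W_{ij}a_j(t)\,(1-a_i(t-1)).$$

The right side is a convex combination with weights $a_i(t-1)$ and $1-a_i(t-1)$. So there is $c_1>0$ with

$$a_i(t+1)\ge c_1a_j(t)\quad\text{whenever }W_{ij}>0\text{ or }j=i.\tag{7}$$

Irreducibility of $W$ gives (i).

(ii) The vector $a(t)$ never vanishes. By (i), $a_j(t)$ is eventually positive, and it is eventually nondecreasing because $u_j^d=1$. By (i) again, $a_{\min}(t)$ is eventually bounded away from zero. Thus $a_j(t+1)-a_j(t)\ge c_2(1-a_j(t-1))$ for some $c_2>0$ and all large $t$. The left side tends to zero, so $a_j(t)\to1$. ∎

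## IV. Control with a Budget of Pathwidth Order

### A. Sweeping policy

We can now state the first main result.

**Theorem 1.** Under Assumption 1, let $\underline a$ be a floor, and let $r$ be a positive integer with

$$\lambda_{\max}^r<\xi_{\min}(1-\underline a_{\max}).\tag{8}$$

From every initial state with $a(0)\ne\mathbf 0$, there is a campaign that uses only retention, has budget at most

$$b_r\,(\mathrm{pw}(\mathcal G)+1),$$

and steers the state into $\Omega$. After it stops, $a(t)\ge\underline a$ forever.

*Proof.* We first show that a community can be kept secured by funding a ball around it, whatever happens elsewhere. Choose $\eta>0$ with

$$\eta\le\min_i\hat d_i,\qquad 2\eta\le\xi_{\min}(1-\underline a_{\max})-\lambda_{\max}^r.$$

Call $i$ *latched* at time $t\ge r$ if $\lambda_{\max}^t\le\eta$ and

$$a_j(t')\ge1-\eta\quad\text{for all }j\in B_r(i)\text{ and }t-r\le t'\le t.$$

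A latched node stays latched as long as $u_j^d=1$ on $B_r(i)$, since these $a_j$ cannot decrease.

We claim that a latched node is secured. We have $a_i\ge1-\hat d_i\ge\hat a_i$ and $d_i\le\eta\le\hat d_i$, so $e_i\ge\mathbf 0$. For the opinion, let $\zeta=\sum_{k\ge0}(\Lambda\tilde W)^k\xi$. Since $\xi\le(I-\Lambda\tilde W)\mathbf 1$, we have $\xi\le\zeta\le\mathbf 1$. Also $X(\underline a)\le x^*+\underline a_{\max}\zeta$. With $u^o=\mathbf 0$,

$$x(t)=x^*+(\Lambda\tilde W)^t(x(0)-x^*)+\sum_{k=0}^{t-1}(\Lambda\tilde W)^k\Xi Wa(t-1-k).$$

For $k<r$, row $i$ of $(\Lambda\tilde W)^k\Xi W$ is supported in $B_r(i)$. The entries of these $r$ rows sum to a number in $[\zeta_i-\lambda_{\max}^r,1]$. Therefore

$$x_i(t)-X_i(\underline a)\ge(1-\underline a_{\max})\zeta_i-\lambda_{\max}^r-2\eta\ge0,$$

which proves the claim.

Now number the nodes in an order attaining $\mathrm{pw}(\mathcal G)$, and put $S_k=\{1,\dots,k\}$. The campaign has stages $k=1,\dots,n$. In stage $k$, set

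$$u^d_j=1\quad\text{for }j\in\bigcup_{i\in\partial S_{k-1}\cup\{k\}}B_r(i),$$

and set all other controls to zero. The stage ends when $k$ is latched, which happens in finite time by Lemma 2(ii). The budget is at most $b_r(\mathrm{pw}(\mathcal G)+1)$.

We show by induction that, when stage $k$ starts, all nodes of $S_{k-1}$ are secured and all nodes of $\partial S_{k-1}$ are latched. This is trivial for $k=1$. During stage $k$, the nodes of $\partial S_{k-1}$ stay latched and hence secured. The other nodes of $S_{k-1}$ listen only to nodes of $S_{k-1}$, so they stay secured by Proposition 1. At the end of the stage $k$ is latched, and $\partial S_k\subseteq\partial S_{k-1}\cup\{k\}$. This completes the induction.

After stage $n$ the state is in $\Omega$, where it remains under zero control. ∎

The radius $r$ does not depend on $n$, and the adoption-free equilibrium is allowed to be stable. Any ordering of the nodes can be used, with its own width in place of $\mathrm{pw}(\mathcal G)$.

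In the damped regime, no larger budget can achieve more.

**Corollary 1.** Suppose that every $a\in(0,1]^n$ is damped.

(i) Every campaign, with any levers and any budget, satisfies $\limsup_t a(t)\le a^\dagger$.

(ii) If $a^\dagger\ne\mathbf 0$, the campaign of Theorem 1 with $\underline a=a^\dagger$ gives $a(t)\to a^\dagger$.

*Proof.* (i) Let $A=\limsup_t a(t)$, and assume $A\ne\mathbf 0$. By Lemma 2(i), $A$ is strictly positive. Apply Lemma 1 with reference level $A$, so that $\hat a=F(A)$. After the campaign $\psi_3=0$. Since $\limsup_t x(t)\le X(A)$, both $\psi_1$ and $\psi_2$ have nonpositive upper limits. The matrix $E_i$ is nonnegative with spectral radius less than one, so $\limsup_t e_i(t)\le\mathbf 0$. Thus $A\le F(A)$, and $A\le a^\dagger$.

(ii) Combine (i) with Theorem 1. ∎

**Remark 2.** If physical links are reciprocal, the sweep lasts $O(n^2+\log(1/a_{\max}(0)))$ steps. Indeed, (7) then gives $(Wa(t))_j\ge c\,a_j(t-1)$ for some $c>0$. A funded node therefore satisfies

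$$a_j(t+1)\ge a_j(t-1)+c'a_j(t-1)(1-a_j(t-1))$$

for some $c'>0$. By Lemma 2(i), this logistic growth starts from a value of at least $c_1^na_{\max}$, and $a_{\max}\ge\underline a_{\min}$ after stage 1. Each later stage thus takes $O(n)$ steps. The constants depend on bounds for the parameters, $x^*$, the positive weights, the floor, $r$ and $\eta$.

### B. Model Predictive Control formulation

Write $z=(a,d,x)$ and fix weights $Q_i,L_i>0$. We use $\Omega$ as a terminal set in place of the terminal equality of [1]:

$$
\begin{aligned}
\min_{u^d(\cdot|t)}\ &\sum_{k=0}^{N-1}\sum_{i=1}^n\Big[Q_i\big(\underline a_i-a_i(k|t)\big)_+^2+L_iu_i^d(k|t)\Big]\\
\text{s.t. }\ &\text{dynamics (1) with }u^o=u^a=\mathbf 0,\quad z(0|t)=z(t),\\
&u^d(k|t)\in[0,1]^n,\quad \mathbf 1^\top u^d(k|t)\le C,\quad z(N|t)\in\Omega.
\end{aligned}\tag{9}
$$

**Proposition 2.** In the setting of Theorem 1, let $C\ge b_r(\mathrm{pw}(\mathcal G)+1)$, and let $N$ be at least the duration of the sweep from $z(0)$. Then (9) is feasible at every $t\ge0$. The closed loop has finite total spending and satisfies $\liminf_t a(t)\ge\underline a$.

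*Proof.* The sweep, followed by zeros, is feasible at $t=0$. Minimizers exist by compactness. Given an optimal sequence at time $t$, drop its first input and append $\mathbf 0$. By Proposition 1 the result is feasible at time $t+1$, and its last stage has zero cost. The optimal value therefore decreases by at least the current stage cost. Hence the closed-loop stage costs are summable, which gives both conclusions. ∎

## V. Lower Bounds on the Budget

Let $\mathcal G$ be any strongly connected directed graph without loops, with $n\ge2$ nodes and out-degrees at most $D$. Let $P$ be the row-stochastic matrix that gives equal weights to the out-neighbors of each node. We use the layers

$$\tilde W=P,\qquad W=(1-\epsilon)I+\epsilon P,\tag{10}$$

where $\epsilon>0$ measures physical mixing between communities. The influence graph is $\mathcal G$. The following is the second main result.

**Theorem 2.** For every $D\ge1$ there are constants $\epsilon_0,c_D>0$ and parameter values, identical in all communities and depending only on $D$, with the following properties for every such $\mathcal G$ and every $\epsilon\in(0,\epsilon_0]$.

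(i) Assumption 1 holds and all levels are damped. From any initial state with $a(0)\ne\mathbf 0$, some campaign with budget at most $8D^3\,\mathrm{pw}(\mathcal G)$ leaves $a_i(t)\ge15/16$ in every community forever.

(ii) Let $a_{\max}(0)\le c_D\epsilon$. A campaign with budget $C$ ends in extinction in each of the following cases, even if $u^o$ is not charged to the budget:

- (a) $\epsilon\le256^{-n}\epsilon_0$ and $C\le\mathrm{pw}(\mathcal G)/(5000D)$;
- (b) $\mathcal G$ is undirected and $C\le\mathrm{tw}(\mathcal G)/(5000D)$;
- (c) $u(t)$ takes at most $p\ge1$ distinct nonzero values and $C<n/(24Dp)$.

We first choose rates for which a community declines whenever it, or a single node it listens to, has low adoption. We then convert any successful campaign into an ordering of small width.

### A. Choice of the rates

Two bounds hold for all parameters and controls. First, $f_i(t)\le a_{\max}(t)$, so

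$$a_{\max}(t+1)\le2a_{\max}(t).\tag{11}$$

Second, if $a_i(0)<1$, then $a_i(t)<1$ for all $t$, and we can define $q_i=s_i/(s_i+d_i)$. Adoption removes susceptibles and abandonment adds dissatisfied individuals. Both lower this ratio, so

$$q_i(t+1)\le(1-h_i(t))q_i(t)+g_i(t)(1-q_i(t)).\tag{12}$$

In every community we take

$$\lambda=\frac1{4D},\quad\theta=\frac12,\quad x_i(0)=\frac12,\quad\xi=1-\lambda-\alpha,\quad\beta=(1+\lambda)\frac{\theta\delta}{\gamma}.\tag{13}$$

Put $\omega=\lambda/6=1/(24D)$.

**Lemma 3.** There are $\alpha,\gamma,\delta,\epsilon_0>0$ and an integer $t_0$, depending only on $D$, such that the following hold for $0<\epsilon\le\epsilon_0$.

(i) Assumption 1 holds, $\xi>1/2$, all levels are damped, and $(1-\lambda/4)\mathbf 1$ is a floor.

(ii) Let $a_{\max}(0)<1$ and $t\ge t_0$. Suppose that $a_j(t)\le1/4$, where $j=i$ or $i$ listens to $j$. Then, under any control,

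$$\beta x_i(t)s_i(t)\le(1-2\omega)\delta.\tag{14}$$

*Proof.* We begin with (ii). Let $y=\mathbf 1-x$ and $v=\mathbf 1-a$. Since $x(0)+u^o\le\mathbf 1$,

$$y(t')\ge\lambda Py(t'-1)+\xi Wv(t'-1)\ge\xi(1-\epsilon)\big[v(t'-1)+\lambda Pv(t'-2)\big].$$

Each entry of $v$ increases by at most $\delta$ per step. Fix an integer $m$ and let $t\ge m+2$. Define

$$Y=(1-\lambda)\big(v_i(t)+\lambda(Pv(t))_i\big)\le1,\qquad\mu=2(\alpha+\epsilon)+2\delta(m+2).$$

It follows that $y_i(t')\ge Y-\mu$ for $t-m\le t'\le t$.

Let $Y_0=(3\lambda/2)^2$. We claim that

$$Y\ge Y_0,\qquad\frac{(1-Y)^2(1-\lambda)v_i(t)}{Y}\le\Big(1-\frac{3\lambda}2\Big)^2.\tag{15}$$

Suppose first that $i$ listens to $j$. Then $(1-\lambda)\lambda(Pv(t))_i\ge\frac34\lambda\cdot\frac3{4D}=Y_0$. The fraction in (15) is therefore at most $(1-Y)(1-Y_0/Y)\le(1-\sqrt{Y_0})^2$. If instead $j=i$, then $Y\ge9/16\ge Y_0$, and the fraction is at most $(7/16)^2\le(1-3\lambda/2)^2$. This proves (15).

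For $\mu\le Y_0/2$, iterating (12) over $m$ steps gives

$$q_i(t)\le\frac{\gamma(1-Y+\mu)}{\theta(Y-\mu)}+(1-\theta Y_0/2)^m.$$

Using $s_i=q_iv_i$ and (13), we obtain

$$\frac{\beta x_i(t)s_i(t)}{\delta}\le(1+\lambda)\frac{(1-Y+\mu)^2v_i(t)}{Y-\mu}+\frac{(1-\theta Y_0/2)^m}{\gamma}.\tag{16}$$

At $\mu=0$, by (15) and $\lambda\le1/4$, the first term is at most

$$\frac{(1+\lambda)(1-3\lambda/2)^2}{1-\lambda}\le1-\frac{2\lambda}5.$$

By uniform continuity on $Y\in[Y_0,1]$ and $v_i\in[0,1]$, there is $\mu_0\in(0,Y_0/2]$, depending only on $D$, such that this term changes by at most $\lambda/30$ for $\mu\le\mu_0$. So (14) holds if $\mu\le\mu_0$ and the last term of (16) is at most $\lambda/30$.

For (i), consider the uniform level $a\mathbf 1$ with $a=1-\lambda/4$. Its opinion is $x=(\alpha/2+\xi a)/(1-\lambda)$, and

$$\frac1{F_i(a\mathbf 1)}=1+\frac{\delta}{\gamma x}+\frac{1-x+\gamma x/\theta}{(1+\lambda)x^2a}.$$

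As $\alpha$, $\gamma$ and $\delta/\gamma$ tend to zero, this tends to $1+(1-a)/((1+\lambda)a^3)$. The limit is less than $1/a$, because $(1+\lambda)a^2>1$. Hence there is $c\in(0,1/4)$, depending only on $D$, such that $F(a\mathbf 1)\ge a\mathbf 1$ whenever $\alpha,\gamma,\delta/\gamma\le c$.

Now choose the constants in order.

1. Take $\gamma=c$ and $\alpha=\min\{c,\mu_0/6\}$.
2. Take $m$ so that the last term of (16) is at most $\lambda/30$, and set $t_0=m+2$.
3. Take $\delta=\min\{c\gamma,\ \alpha/4,\ \mu_0/(6t_0)\}$.
4. Take $\epsilon_0=\min\{\mu_0/6,\ 4^{-6}\omega\}$.

Then $\mu\le\mu_0$, $\beta<1/2$ and $\xi>1/2$, and Assumption 1 holds. At every level, $\bar h_i\ge\theta\alpha/2\ge\delta$. So all levels are damped, and $a\mathbf 1$ is a floor. ∎

### B. Logarithmic heights

Fix these rates, set $c_D=2^{-t_0}$, and consider a campaign with budget $C$ and $a_{\max}(0)\le c_D\epsilon$. Define $w_i=u_i^a+u_i^d$ and the *heights*

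$$\ell_i(t)=\log_4\max\{1,\ \omega a_i(t)/\epsilon\}\in[0,H],\qquad H=\log_4(\omega/\epsilon)\ge6.$$

By (11), all heights vanish at time $t_0$. Call a node *low* if its height is at most $H-1$. A low node has $a_i\le1/4$.

Suppose that $i$, or a node it listens to, is low at time $t\ge t_0$. Put $a'=\max\{a_i(t),\epsilon/\omega\}$. Then $(Wa(t))_i\le(1+\omega)a'$, and (14) gives

$$a_i(t+1)\le a'\big[1-\delta+\delta u_i^d+\delta(1+u_i^a)(1-\omega)\big]\le a'e^{\delta(w_i(t)-\omega)}.$$

With $\delta'=\delta/\ln4$, this reads

$$\ell_i(t+1)\le\big(\ell_i(t)+\delta'(w_i(t)-\omega)\big)_+.\tag{17}$$

The *funding* of $i$ over a time interval is $\delta'\sum_tw_i(t)$. Starting at $t_0$, divide time into *blocks* of $\lceil3/(\delta'\omega)\rceil$ steps. The total funding in one block is at most

$$K:=4C/\omega=96DC.$$

A node is *funded* in a block if its funding there exceeds 1, so at most $K$ nodes are funded. It is *dormant* in a block if its height at the start is at most $H-2$.

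**Lemma 4.** The following hold from time $t_0$ on.

(i) Suppose a node starts an interval at height $\ell$ and receives funding $U$. If $\ell+U\le H-1$, its height stays at most $\ell+U$. In all cases, its final height is at most $\ell+U+1$.

(ii) Suppose $i$ starts a block at height $\ell$ and receives funding $U$. If $i$, or a node it listens to, is low throughout the block, then the final height of $i$ is at most $(\ell-3)_++U$.

(iii) Suppose $j$ is dormant and unfunded in a block. If $i$ is unfunded, and $i=j$ or $i$ listens to $j$, then $i$ is dormant in the next block.

(iv) If dormant nodes exist in arbitrarily late blocks, the campaign ends in extinction.

*Proof.* (i) The first claim follows from (17) by induction, since the node stays low. If $\ell+U>H-1$, the second claim holds because heights never exceed $H$.

(ii) Iterate (17), using $(y+y')_+\le y_++y'$ for $y'\ge0$.

(iii) By (i), $j$ is low throughout the block. By (ii), the final height of $i$ is at most $(H-3)+1$.

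(iv) After the campaign no node is funded. By (iii) and strong connectivity, all nodes eventually become and remain dormant. They are then low at all times, and (14) gives $a_{\max}(t+1)\le(1-2\omega\delta)a_{\max}(t)$. ∎

When $H$ is large, decline travels along a whole path in less time than it takes to raise one community. The next lemma makes this precise, however the controller spreads its spending over nodes and times. Group the blocks into *windows* of $\lceil H\rceil$ blocks. Call a node *cold* if its height is at most $H/2$.

**Lemma 5.** Suppose $H\ge4n$. Let $i_0,\dots,i_p$ be distinct nodes, with $p\ge0$, such that each $i_j$ listens to $i_{j-1}$. Suppose that $i_0$ is cold at the start of a window, and that the total funding $U$ of these nodes in the window is at most $H/12$. Then all of them are cold at its end.

*Proof.* By Lemma 4(i), the height of $i_0$ stays at most $7H/12\le H-2$. So $i_0$ is dormant in every block of the window.

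Let $\nu_k$ be the number of non-dormant nodes of the path in block $k$, and let $\varphi_k$ be the number of funded ones. Then $\sum_k\varphi_k\le U$. By Lemma 4(iii),

$$\nu_{k+1}\le\nu_k+\varphi_k.$$

If $\varphi_k=0<\nu_k$, the first non-dormant node of the path listens to a dormant one, so $\nu_{k+1}\le\nu_k-1$. There are therefore at most $n+U$ blocks of this kind, and at most $U$ blocks with $\varphi_k>0$.

Call a block *good* if $\nu_k=\varphi_k=0$. At most $n+2U\le5H/12$ blocks are not good, so at least $7H/12$ are good. In a good block every node of the path stays low, and Lemma 4(ii) applies to it. In the other blocks, apply the second claim of Lemma 4(i). The final height of each node is then at most

$$\Big(H-3\cdot\frac{7H}{12}\Big)_++U+(n+2U)=n+3U\le\frac H2.\qquad∎$$

### C. Proof of the width bounds

We need the uncrossing argument of [10], which we include in the required form.

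**Lemma 6.** Let $S_0=\emptyset,S_1,\dots,S_M=\mathcal V$ be sets with $|\partial S_j|\le k$ and $|S_j\setminus S_{j-1}|\le k$ for all $j\ge1$. Then $\mathrm{pw}(\mathcal G)\le2k$.

*Proof.* We have $|\partial S|=|S|-|\{i:B_1(i)\subseteq S\}|$, so $S\mapsto|\partial S|$ is submodular. Among all sequences of the same length satisfying the hypotheses, choose one that minimizes $\sum_j|\partial S_j|$ and, subject to that, $\sum_j|S_j|$.

Suppose $S_{j-1}\not\subseteq S_j$, so that $1<j<M$. Replacing $S_j$ by $S_{j-1}\cup S_j$ enlarges no increment. By minimality, $|\partial(S_{j-1}\cup S_j)|\ge|\partial S_j|$. Submodularity then gives $|\partial(S_{j-1}\cap S_j)|\le|\partial S_{j-1}|$. Replacing $S_{j-1}$ by this intersection also enlarges no increment, and contradicts minimality.

The sets are therefore nested. Order the nodes compatibly with them. Each initial segment $S$ lies between some $S_{j-1}$ and $S_j$, and $\partial S\subseteq\partial S_{j-1}\cup(S_j\setminus S_{j-1})$. ∎

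*Proof of Theorem 2.* (i) Apply Theorem 1 to the floor $(1-\lambda/4)\mathbf 1$ of Lemma 3. Condition (8) holds with $r=3$, since $\lambda^2\le1/16<\xi/4$. Finally, $b_3\le4D^3$ and $\mathrm{pw}(\mathcal G)\ge1$.

(ii)(a) The bound on $\epsilon$ gives $H\ge4n$. Let $Z$ be a nonempty set of nodes that are cold at the start of a window. Let $U_i$ be the funding of $i$ in that window, so that $\sum_iU_i\le2HK$.

Define $\pi(i)$ as the least total funding of a path, as in Lemma 5, that starts in $Z$ and ends at $i$. For $\tau\in[0,H/12]$, let

$$Z_\tau=\{i:\pi(i)\le\tau\}.$$

By Lemma 5, all nodes of $Z_\tau$ are cold at the end of the window.

We choose $\tau$ by the usual random-threshold rounding of a fractional cut. Suppose that $i\notin Z_\tau$, and that $i$ belongs to $Z$ or listens to a node of $Z_\tau$. Then

$$\pi(i)-U_i\le\tau<\pi(i).$$

For uniformly distributed $\tau$, this has probability at most $12U_i/H$. The expected number of such nodes is thus at most $24K$. So some $\tau$ gives a set $Z'=Z_\tau$ with

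$$|Z\setminus Z'|\le24K,\qquad|\partial(\mathcal V\setminus Z')|\le24K.$$

Start from $Z=\mathcal V$ at time $t_0$, and repeat this step in each window. If the empty set were ever reached, Lemma 6 applied to the complements would give

$$\mathrm{pw}(\mathcal G)\le48K=4608\,DC,$$

contrary to the hypothesis. Hence every window starts with a cold node. A cold node is dormant, and Lemma 4(iv) applies.

(ii)(b) A *separation* of an undirected graph on $n'$ nodes is a pair $(A,B)$ of sets covering its nodes, with no edge between $A\setminus B$ and $B\setminus A$. Its order is $|A\cap B|$. It is *balanced* if both differences have at most $2n'/3$ nodes. By [12, Thm. 1], if every subgraph of a graph has a balanced separation of order at most $k'$, then its treewidth is at most $15k'$.

Let $k=\lfloor K\rfloor$. The hypothesis gives $\mathrm{tw}(\mathcal G)>30k$. So some subgraph $\mathcal G'$, with node set $\mathcal V'$ of size $n'$, has no balanced separation of order at most $2k$. Taking $A=\mathcal V'$ and $|B|=\lceil n'/3\rceil$ shows that $n'>6k$.

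We claim that at least $n'/2$ nodes of $\mathcal V'$ are dormant in every block. This holds in the first block. Suppose it holds in some block, and let $Z$ be the set of dormant, unfunded nodes of $\mathcal V'$ in that block. They remain dormant, so we may assume $|Z|<n'/2$. We also have $|Z|\ge n'/2-k>n'/3$.

Let $\Gamma$ be the set of neighbors of $Z$ in $\mathcal G'$ that lie outside $Z$. The separation $(Z\cup\Gamma,\mathcal V'\setminus Z)$ is balanced, so $|\Gamma|>2k$. By Lemma 4(iii), at least $|Z|+|\Gamma|-k\ge n'/2$ nodes of $\mathcal V'$ are dormant in the next block. This proves the claim, and Lemma 4(iv) applies.

(ii)(c) Each value of the control has $w_i\ge\omega$ at no more than $C/\omega$ nodes. Since $pC/\omega<n$, some node has $w_i(t)<\omega$ at all times. By (17) its height stays zero, and Lemma 4(iv) applies. ∎

**Remark 3.** Take the rates of Theorem 2 with $D=4$ and fix $\epsilon=\epsilon_0$. A square grid with $n$ nodes has treewidth and pathwidth of order $\sqrt n$. The budget needed to avoid extinction from every nonzero seed is therefore $\Theta(\sqrt n)$. For campaigns that keep one allocation until they stop, it is $\Theta(n)$. Here the lower bound is (c), and the upper bound follows by funding all nodes until all are latched. On a ring, the two budgets are $\Theta(1)$ and $\Theta(n)$.

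**Remark 4.** In cases (a) and (b), problem (9) is infeasible for every horizon, since reaching $\Omega$ and stopping would avoid extinction. The theorems also separate two of the levers compared numerically in [1]. Retention can secure every floor, whereas in Theorem 2(ii) unlimited opinion shaping alone cannot prevent extinction after withdrawal.

### D. Expanding physical layers

Theorem 2 uses specially chosen rates. If the physical layer expands well enough, a linear lower bound holds for any homogeneous rates below the adoption threshold.

Suppose that all parameters, including $x_i(0)$, are identical across communities, and regard $x^*$ as a scalar. Define

$$\phi=\gamma x^*+\theta(1-x^*),\qquad q^*=\gamma x^*/\phi,\qquad\rho_0=1-\delta+\beta x^*q^*.$$

The number $\rho_0$ is the reproduction number of [1] at the adoption-free equilibrium.

**Proposition 3.** In this homogeneous setting, let $W$ and $\tilde W$ be doubly stochastic, with $\|W-\mathbf 1\mathbf 1^\top/n\|_2\le\sigma$ and $\rho_0+\beta\sigma<1$. There is $c>0$, depending only on the parameters and $\sigma$, such that every campaign with $C\le cn$ and $a_{\max}(0)\le c$ ends in extinction.

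*Proof.* Use the norm $\|v\|^2=\frac1n\sum_iv_i^2$. Put $y=(x-x^*\mathbf 1)_+$, $p=(q-q^*\mathbf 1)_+$ and $\chi=\sqrt{C/n}$. The vectors $u^o$, $\beta u^a$ and $u^d$ have entries in $[0,1]$ and sums at most $C$, so their norms are at most $\chi$.

We have $x_is_i\le x^*q^*+\min\{1,y_i+p_i\}$. Split $Wa$ into its mean, which is at most $\|a\|$, and a remainder of norm at most $\sigma\|a\|$. Then (1) and (12) give

$$
\begin{aligned}
\|a(t+1)\|&\le\big(\rho_0+\beta\sigma+\|y(t)\|+\|p(t)\|\big)\|a(t)\|+2\chi,\\
\|y(t+1)\|&\le\lambda\|y(t)\|+\|a(t)\|+\chi,\\
\|p(t+1)\|&\le(1-\phi)\|p(t)\|+\|y(t)\|.
\end{aligned}
$$

Let $\mu=(1-\rho_0-\beta\sigma)/3$ and $\mu'=(1-\lambda)\phi\mu/8$. If $\chi\le\mu\mu'/2$, the region

$$\|a\|\le\mu',\qquad\|y\|\le\phi\mu/2,\qquad\|p\|\le\mu$$

is invariant. As long as $\|a\|\le\mu'$, the last two recursions bring $y$ and $p$ within these bounds in a time depending only on the parameters and $\sigma$. By (11), the state therefore enters the region if $c$ is small enough. After the campaign, $\|a(t+1)\|\le(1-\mu)\|a(t)\|$. ∎

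## VI. Conclusion

In the adoption-opinion model of [1], any floor, and in particular any damped adoption-diffused equilibrium, can be secured by a temporary campaign that funds only a moving frontier. Its budget is controlled by the pathwidth of the influence graph. On every strongly connected graph of bounded out-degree, there are rates and weights for which no combination of the three levers improves on this budget by more than a factor depending on the degree bound.

Three questions remain open. The width lower bounds are worst-case in the rates, and other rates may allow smaller budgets. For fixed physical mixing on undirected graphs, our bounds differ by the ratio of pathwidth to treewidth, which is $O(\log n)$. Finally, if an equilibrium is not damped, Theorem 1 secures only the floors of Definition 3, when they exist, and we do not know which budget reaches the equilibrium itself.
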